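# BLACK-BOX DISCRETE PROMPT LEARNING WITH ANY CONSTANT STEP SIZE CONVERGES TO A SINGLE PROMPT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large language models are often available only through an API, so prompts must be learned from loss values alone. The LEAP method does this by policy gradient on positive, clipped Gumbel-Softmax weights. Its existing guarantee needs a small step size and growing sample sizes, and it bounds a gradient norm that can be made small by rescaling the weights. We ask what happens to the prompt when the step size and the sample sizes are fixed.

For a fixed mapping matrix, almost every loss, every temperature below one and every constant step size, we prove that the prompt distribution converges almost surely to a single, strictly locally optimal prompt. Two sampled prompts and one example per iteration suffice. The probability of sampling any other prompt, summed over $T$ iterations, has order exactly $T^{2/3}$. Lowering the temperature cannot improve this order, and raising it to one or above makes it worse. When the mapping matrix is learned as well, we prove that the average optimality gap vanishes for every language model.

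## 1 INTRODUCTION

A large language model (LLM) offered as a service hides its parameters and gradients, and a user adapts it by choosing a prompt. Black-box discrete prompt learning keeps one token distribution per prompt position and improves these distributions by policy gradient (Diao et al., 2023).

LEAP (Anonymous, n.d.) extends this approach to tasks without label words by also learning a matrix that maps output tokens to classes. Its prompt update is unusual. Tokens are drawn from a Gumbel-Softmax vector, the gradient step is applied to positive weights $\alpha$ rather than to their logarithms, and the weights are clipped from below.

The analysis of LEAP bounds the average of $\|\nabla_\alpha F\|^2$, where $F$ is the expected loss. The bound vanishes only if the batch size and the number of sampled prompts grow, while the experiments keep both fixed. Moreover, multiplying $\alpha$ by $c$ divides the gradient by $c$ and leaves the prompt distribution unchanged. This leaves a basic question open: **when the update is run with fixed hyperparameters, does it learn a prompt, and how fast?**

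The answer comes from the same scale invariance. Sampling noise and clipping increase the norm of the weights, and this reduces both the effective step size and the amount of exploration. Our contributions are as follows.

- For a fixed mapping matrix, a generic loss and temperature $\tau<1$, we prove almost sure convergence to one strictly locally optimal prompt at every constant step size. Tokens at different positions may interact arbitrarily.
- We determine the exact order of the cumulative error. It is $T^{2/3}$ for all $\tau<1$, with a transition at $\tau=1$.
- For the full alternating method, we prove that the average optimality gap vanishes without any genericity assumption.

## 2 RELATED WORK

### 2.1 Policy Gradient with a Constant Step Size

Mei et al. (2024) prove that the softmax gradient bandit converges almost surely to the best arm at any constant step size. Baudry et al. (2025) show that its regret depends sharply on the step size, and Lattimore (2026) studies this dependence in a diffusion model. These works treat one categorical distribution, which corresponds to a prompt of length one.

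Without Gumbel noise, LEAP's parameterization is the escort transform of Mei et al. (2020). The idea that scale invariance tunes the step size automatically is due to Arora et al. (2019).

### 2.2 Learning in Potential Games

Prompt positions can be viewed as players with a common loss. Kleinberg et al. (2009) show that multiplicative weights with small steps generically selects pure equilibria in congestion games. Under bandit feedback, Héliou et al. (2017) prove convergence to equilibrium and Dong et al. (2024) bound the average equilibrium gap, both with prescribed step sizes and exploration.

Without Gumbel noise and at $\tau=1$, LEAP's mean step is a rescaled step of regret matching$^+$. Anagnostides et al. (2025) analyze that algorithm in potential games using the monotonicity of a norm, a device we also use. Dewasurendra & Jayawardhana (2026) sharpen their rates. Both works assume exact payoff vectors.

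To our knowledge, Theorem 1 is the first proof that a policy gradient method with several interacting distributions, sampled losses and an arbitrary constant step size converges almost surely to a pure equilibrium. Our treatment of saddle points follows the Lyapunov approach of Pemantle (1990) and Brandière & Duflo (1996). Their theorems do not apply directly. Here the positions move on different random time scales, and clipped tokens create a bias comparable to the noise.

## 3 METHODOLOGY

This section restates LEAP in the form that we analyze.

### 3.1 Overall Framework

**Notations.** A prompt is $\Phi=(\phi_1,\dots,\phi_n)\in\{1,\dots,N\}^n$, with $N\ge2$. Its loss on a mini-batch $\mathcal B$ under the mapping matrix $M$ is $\mathcal L(\Phi,M;\mathcal B)$. The mean over mini-batches is $\mathcal L(\Phi,M)$.

**Prompt sampling.** Position $i$ has weights $\alpha_i\in[\beta,\infty)^N$, where $\beta>0$. Given independent standard Gumbel variables $g_{ij}$, its token is drawn from the Gumbel-Softmax vector (Jang et al., 2017; Maddison et al., 2017)

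$$p_{ij}=\frac{(\alpha_{ij}e^{g_{ij}})^{1/\tau}}{\sum_k(\alpha_{ik}e^{g_{ik}})^{1/\tau}}.\tag{1}$$

Put $P_{ij}=\mathbb E\,p_{ij}$. A sampled prompt has law $P_1\times\dots\times P_n$, and $F(\alpha,M)$ is its expected loss. We write $\ell_{ij}$ for the expected loss when token $j$ is forced at position $i$. A prompt is a *strict local optimum* if every one-token change strictly increases its mean loss.

### 3.2 Policy Gradient Descent for the Prompt

Each iteration draws one array $g$, one mini-batch, and $I\ge2$ independent prompts $\Phi^r$ from (1). Let $L_r$ be their losses and $\bar L$ the average. LEAP multiplies $L_r-\bar L$ by the score $(\mathbf 1\{\phi_i^r=j\}-p_{ij})/(\tau\alpha_{ij})$. The centered losses sum to zero, so $p_{ij}$ drops out. With step size $\eta$, the update is

$$X_{ij}=-\frac{\eta}{\tau(I-1)}\sum_{r=1}^I(L_r-\bar L)\mathbf 1\{\phi_i^r=j\},\qquad \alpha_{ij}\leftarrow\max\Big\{\beta,\ \alpha_{ij}+\frac{X_{ij}}{\alpha_{ij}}\Big\}.\tag{2}$$

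### 3.3 Proximal Gradient Descent for the Mapping Matrix

If the LLM returns the probability vector $\mathcal G$ on an example of class $y$, the loss is $-\log\sum_d\mathcal G_dm_{dy}$. The objective is $f=F+\lambda\|M\|_1$ with $\lambda>0$, and the entries of $M$ are kept at least $\xi>0$.

After (2), LEAP samples at least one new prompt and computes the gradient $\hat G$ of the sampled loss in $M$, on the same mini-batch. The proximal step followed by clipping is, entrywise,

$$M\leftarrow\max\{\xi,\ M-\eta_t(\hat G+\lambda)\}.\tag{3}$$

## 4 CONVERGENCE ANALYSIS

### 4.1 Assumption

**Assumption 1 (Sampling).** *Mini-batches are independent and identically distributed, and the losses are bounded.*

A product distribution with supports $J_1,\dots,J_n$ is a *rest point* if $\ell_{ij}=F$ for all $i$ and all $j\in J_i$. In particular, every single prompt is a rest point. Position $i$ is *mixing* if $|J_i|\ge2$.

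**Assumption 2 (Regular loss).** *At every rest point:*

*(a) $\ell_{ij}\ne F$ whenever $j\notin J_i$;*

*(b) the Hessian of the expected loss on the product of the simplices over the $J_i$ is nonsingular, and its block for any two distinct mixing positions is nonzero.*

Assumption 2 holds for Lebesgue-almost every table of mean losses (Lemma 4).

### 4.2 Convergence Analysis of LEAP

Throughout, $\eta>0$, $\beta>0$, $I\ge2$, the batch size and the initial point are arbitrary and fixed.

**Theorem 1 (Convergence to a single prompt).** *Let $M$ be fixed, let $0<\tau<1$, and suppose Assumptions 1 and 2 hold. Almost surely, the prompt distribution converges to the point mass at a strict local optimum $\Phi^\ast$. If $e_t$ is the probability that it assigns to other prompts at iteration $t$, there are random constants $c,C>0$ such that, for all large $t$ and $T$,*

$$c\,t^{-1/3}\le e_t\le C\,t^{-1/3}\log t,\qquad c\,T^{2/3}\le\sum_{t<T}e_t\le C\,T^{2/3}.$$

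For general temperatures, define

$$s_t=\begin{cases}t^{2/3},&\tau<1,\\ (t\log t)^{2/3},&\tau=1,\\ t^{2\tau/(2\tau+1)},&\tau>1.\end{cases}$$

**Theorem 2 (Effect of the temperature).** *Suppose Assumption 1 holds, with $M$ fixed or learned. Almost surely:*

*(a) every token satisfies $P_{ij}(\alpha_t)\ge c\,s_t/t$ for all large $t$;*

*(b) if one token $j$ satisfies $\liminf_t\min_{k\ne j}(\ell_{ik}-\ell_{ij})>0$, then $\sum_{t<T}(1-P_{ij}(\alpha_t))$ and $\|\alpha_{i,T}\|_2^2$ both have order $s_T$.*

**Remark 1.** Without Gumbel noise, a token of small relative weight $u$ would be sampled with probability of order $u^{1/\tau}$. With the noise, the order is $u$ for every $\tau<1$. This is the freezing mechanism of the random energy model (Derrida, 1981), and it explains why cooling does not improve the rate.

For the alternating method, we measure what can be gained by changing one position or by refitting the matrix:

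$$\mathrm{Gap}=\sum_{i}\big(F-\min_j\ell_{ij}\big)+f(\alpha,M)-\min_{M'\ge\xi}f(\alpha,M').$$

**Theorem 3 (Alternating optimization).** *Let $0<\tau<1$. Run (2) and (3) on i.i.d. mini-batches, with $\eta_t=\eta_0/\sqrt{t+1}$ for any $\eta_0>0$. There is a constant $C$, independent of the LLM's output probabilities, such that for $T\ge2$,*

$$\mathbb E\,\frac1T\sum_{t<T}\mathrm{Gap}_t^2\le C\,T^{-1/12}\log T .$$

*The average also tends to zero almost surely.*

**Proof skeleton.** The effective step size at position $i$ is $\|\alpha_i\|^{-2}$. In the setting of Theorem 1, it lies between the orders $t^{-2/3}$ and $t^{-1/2}$ (Lemmas 1–3). Up to logarithms, we then show three facts about the time interval $[T,2T]$:

1. The run spends at most $T^{5/6}$ steps away from rest points.
2. It makes at most $T^{1/4}$ visits to their neighborhoods.
3. A visit to a rest point that is not a strict local optimum lasts at most $T^{2/3}$ steps, apart from a transient that takes a small fraction of $T$ in total (Lemma 5).

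Since $1/4+2/3<1$, the run must reach a strict local optimum, where it is trapped. The proofs are in Appendix A.

## 5 CONCLUSION

LEAP's prompt update needs no step size schedule and no growing sample size. For a fixed mapping matrix, a generic loss and $\tau<1$, it selects one locally optimal prompt with cumulative error of order $T^{2/3}$.

These results are asymptotic, and we report no experiments. The constants in Theorem 1 may be exponential in the prompt length, and we make no claim of global optimality. We do not prove convergence to a single prompt when $\tau\ge1$ or while $M$ is still being learned. The exponent in Theorem 3 is probably not sharp, and tuned algorithms for potential games have faster rates.

## REFERENCES

I. Anagnostides, E. Tewolde, B. H. Zhang, I. Panageas, V. Conitzer, and T. Sandholm. Convergence of regret matching in potential games and constrained optimization. arXiv:2510.17067, 2025.

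Anonymous. Overcoming missing label vocabulary in black-box discrete prompt learning. Manuscript under review, n.d.

S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges ? *Ann. Inst. H. Poincaré Probab. Statist.*, 32, 1996.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

P. Dewasurendra and S. Jayawardhana. Self-bounding regret matching+ in potential games and product-simplex optimization. arXiv:2608.17417, 2026.

S. Diao, Z. Huang, R. Xu, X. Li, Y. Lin, X. Zhou, and T. Zhang. Black-box prompt learning for pre-trained language models. *TMLR*, 2023.

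J. Dong, B. Wang, and Y. Yu. Convergence to Nash equilibrium and no-regret guarantee in (Markov) potential games. arXiv:2404.06516, 2024.

J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 2, 1973.

A. Héliou, J. Cohen, and P. Mertikopoulos. Learning with bandit feedback in potential games. *NeurIPS*, 2017.

E. Jang, S. Gu, and B. Poole. Categorical reparameterization with Gumbel-Softmax. *ICLR*, 2017.

R. Kleinberg, G. Piliouras, and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.

T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026.

C. J. Maddison, A. Mnih, and Y. W. Teh. The Concrete distribution: A continuous relaxation of discrete random variables. *ICLR*, 2017.

J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, and D. Schuurmans. Escaping the gravitational pull of softmax. *NeurIPS*, 2020.

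J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

## A APPENDIX

### A.1 Notations

Positive constants $c,C$ may change from line to line and never depend on time. We write $\mathbb E_t$ for expectation given the past, and $\Delta$ for a one-step increment. Put

$$R_i=\|\alpha_i\|_2,\quad S_i=R_i^2,\quad u_i=\alpha_i/R_i,\quad \varepsilon_i=\Delta S_i/S_i,\quad Q_{i,jk}=\mathbb E[p_{ij}p_{ik}].$$

We omit $i$ when only one position is involved. By scale invariance, $F$ is a function of $u$, and $\partial_a$ denotes a derivative in a coordinate $a=(i,j)$ of $u$. We use the convex domain

$$\mathcal U=\{u\in[0,1]^{n\times N}:\|u_i\|_1\ge1/2\text{ for all }i\}.$$

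Finally, $h(u)$ equals $u$, $u\log(e/u)$ or $u^{1/\tau}$ according as $\tau<1$, $\tau=1$ or $\tau>1$. Thus $t\,h(s_t^{-1/2})\asymp s_t$.

### A.2 Lemmas

**Lemma 1 (The sampler).** *On $\mathcal U$, for $j\ne k$,*

$$P_j\asymp h(u_j),\qquad Q_{jk}\asymp P_jP_k,\qquad u_j\partial_jF=\frac1\tau\sum_kQ_{jk}(\ell_j-\ell_k).\tag{4}$$

*If $m\ne j$ has the largest weight, then $\mathbb E[p_jp_m^{I-1}]\ge c\,h(u_j)$. If $\tau<1$, then*

$$|\partial_aF|\le C,\qquad|\partial_a\partial_{a'}F|\le C\quad(a\ne a'),\qquad|\partial_a^2F|\le C/u_a,\tag{5}$$

*and $P$ and $\ell$ are Lipschitz in $u$.*

*Proof.* Write $p_j=\pi_j/\sum_l\pi_l$, where $\pi_j=(u_j/E_j)^{1/\tau}$ and the $E_j$ are independent standard exponentials. Direct integration gives

$$\mathbb E[\pi_j;\pi_j\le1]=\int_{u_j}^\infty(u_j/x)^{1/\tau}e^{-x}dx\asymp h(u_j),\qquad \mathbb P(\pi_j>1)\le u_j\le h(u_j).$$

On the event that every $\pi_l\le1$, we have $p_l\ge\pi_l/N$ for all $l$. Since $\mathbb P(\pi_l\le1)\ge1/e$ and $u_m\ge c$, independence gives all the lower bounds.

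For $j\ne m$, we have $p_j\le\max(1,1/\pi_m)\min(1,\pi_j)$, and $1/\pi_m$ has a bounded second moment. Together with $p_m\le1$, this gives the upper bounds.

The gradient formula follows from $\partial p_k/\partial\log u_j=p_k(\mathbf 1\{j=k\}-p_j)/\tau$. The first and second derivatives of any $p_l$ in $\log u_j$ are $O(p_j)$. Its mixed derivative in $\log u_j$ and $\log u_k$ is $O(p_jp_k)$. Take expectations and use $h(u)=u$. Since $F$ is multilinear in $P_1,\dots,P_n$, the remaining claims follow. ∎

Write the update as $\Delta\alpha_j=X_j/\alpha_j+K_j$, where $K_j\ge0$ is the amount added by clipping.

**Lemma 2 (One step).** *We have $\sum_jX_j=0$, $|X_j|\le C$, and*

$$\mathbb E_tX_j=-\eta u_j\partial_jF,\qquad \mathbb E_t|X_j|\le C\sum_{k\ne j}Q_{jk}\le CP_j,\tag{6}$$

$$c\sum_j\frac{X_j^2}{\alpha_j^2}\le\Delta S=\sum_j\big((\Delta\alpha_j)^2+2\alpha_jK_j\big)\le C\sum_j\frac{|X_j|}{\alpha_j^2}.\tag{7}$$

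*In particular, $S$ is nondecreasing with bounded increments, and $\sum_{t<T}\varepsilon\le C\log T$. Moreover,*

$$\Delta u_j=\frac{X_j}{\alpha_jR}+\frac{K_j}R+O(\varepsilon),\qquad\frac{u_jK_j}{R}\le\varepsilon,\qquad|\Delta u|^2\le C\varepsilon.\tag{8}$$

*Proof.* Rewrite (2) as

$$X_j=\frac{\eta}{\tau I(I-1)}\sum_{r<r'}(L_{r'}-L_r)\big(\mathbf 1\{\phi^r=j\}-\mathbf 1\{\phi^{r'}=j\}\big).$$

The draws at different positions are independent, so each summand has mean $2\sum_kQ_{jk}(\ell_k-\ell_j)$. It vanishes unless exactly one of its two tokens is $j$. This proves (6).

The identity in (7) follows by expanding the squares and using $\sum_jX_j=0$. Both $|\Delta\alpha_j|$ and $K_j$ are at most $|X_j|/\alpha_j$, and $K_j=0$ when $\alpha_j>C$. This gives the upper bound. The lower bound follows from $X_j^2/\alpha_j^2\le2(\Delta\alpha_j)^2+2K_j^2$ and $K_j^2\le C\alpha_jK_j$.

Since $\varepsilon$ is bounded, $\varepsilon\le C\Delta\log S$, and $S_T\le CT$. Finally, $\Delta u=\Delta\alpha/R-(u+\Delta u)\Delta R/R$ and $0\le\Delta R/R\le\varepsilon/2$. With (7), this gives (8). ∎

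**Lemma 3 (Growth of the norm).** *We have $\mathbb E_t\Delta S\le Ch(\beta/R)$, and $\mathbb P(S_T>Cs_T)\le e^{-s_T}$ for large $T$. Under the hypotheses of Theorem 1, also $\mathbb P(S_T<c\sqrt T)\le e^{-\sqrt T}$.*

*Proof.* The first claim follows from (4), (6) and (7), because $h(u)/u^2$ is decreasing. If $0\le\Delta S\le C_0$, then

$$\mathbb E_te^{\Delta S/C_0}\le e^{2\mathbb E_t\Delta S/C_0},\qquad \mathbb E_te^{-\Delta S/C_0}\le e^{-\mathbb E_t\Delta S/(2C_0)}.$$

The increments made before time $T$ while $S\ge s_T$ have conditional means summing to at most $Cs_T$. The first exponential bound and Markov's inequality give the upper tail.

For the lower tail, Assumption 2(a) implies that prompts differing in one token have different mean losses. All $I$ prompts agree outside position $i$ with probability at least $N^{-(I-1)(n-1)}$. Independently, at position $i$, one prompt uses $j\ne m$ and the others use $m$ with probability at least $cu_j$.

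On this event, $|X_j|$ is $\eta/(\tau I)$ times the difference of the two losses. Hence $\mathbb E_t\Delta S\ge cu_j/\alpha_j^2\ge c/S$. On $\{S_T<c'\sqrt T\}$, the conditional means therefore sum to at least $c\sqrt T/c'$. Apply the second exponential bound with $c'$ small. ∎

**Lemma 4 (Genericity).** *Almost every loss table satisfies Assumption 2. Under Assumption 2, there are finitely many rest points.*

*Proof.* This is the standard argument for generic games (cf. Harsanyi, 1973). Fix the supports, choose a base token in each, and use the probabilities of all other tokens as coordinates. Loss tables correspond bijectively to polynomials that are affine in each position. At any fixed point, the Taylor coefficients are linear coordinates on this $N^n$-dimensional space.

Consider the pairs of a point of the face and a table for which the gradient along the face vanishes and one further prescribed Taylor coefficient vanishes. They form a manifold of dimension $N^n-1$, whose projection to the space of tables is null. This gives (a) and the nonvanishing of the blocks.

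Sard's theorem, applied to the gradient along the face, gives nonsingularity for almost every choice of the linear terms. Finally, nondegenerate critical points on a face form a discrete semialgebraic set, which is finite. ∎

### A.3 Effect of the Temperature

*Proof of Theorem 2.* By Lemma 3 and the Borel–Cantelli lemma, $S_t\le Cs_t$ eventually. Thus $P_j\ge c\,h(\beta/R_t)\ge c\,s_t/t$, which is (a).

For (b), put $d_t=\mathbb E_tX_j/\alpha_j$. By (4), (6) and the margin condition, eventually

$$d_t\ge\frac c{\alpha_j}\sum_{k\ne j}Q_{jk}\ge\frac{c(1-P_j)}{R_t},\qquad \mathbb E_t(X_j/\alpha_j)^2\le Cd_t .$$

A square-integrable martingale with predictable quadratic variation $A_T$ is almost surely $O(1)+o(A_T)$. Since clipping only increases $\alpha_j$, we obtain $R_T\ge\alpha_{j,T}\ge\frac12\sum_{t<T}d_t-O(1)$. Using (a) and the monotonicity of $R$,

$$c\,s_T\le\sum_{t<T}(1-P_j)\le CS_T\le Cs_T.\qquad∎$$

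### A.4 Escape from Saddle Points

In this subsection and the next, the hypotheses of Theorem 1 hold.

On each support, the Jacobian of $P_i$ in $\log u_i$ is a graph Laplacian with positive edge weights. Hence $u_i\mapsto P_i$ is an injective local diffeomorphism on the unit vectors with that support. We may therefore regard rest points as values of $u$, and Assumption 2(b) carries over. By (4), they are exactly the zeros of the continuous function $\sum_a(u_a\partial_aF)^2$.

For a rest point $u^\ast$, put $U_\kappa=\{u:\|u-u^\ast\|_\infty<\kappa\}$. We fix $\kappa<1/N$ small enough for the local estimates below. In particular, these sets have disjoint closures, and the nonzero entries of $u^\ast$ exceed $2\kappa$.

Call a token *idle* if $u^\ast_{ij}=0$. An idle token is *good* if $\ell_{ij}<F$ at $u^\ast$, and *bad* otherwise. In $U_\kappa$, (4) and (6) give

$$\mathbb E_tX_j/\alpha_j\ge c/R\quad\text{(good)},\qquad\mathbb E_tX_j/\alpha_j\le-c/R\quad\text{(bad)}.\tag{9}$$

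Indeed, the support tokens contribute order $u_j$ to $\mathbb E_tX_j$, all with the same sign, and the other idle tokens contribute $O(\kappa u_j)$.

For a bad token, it follows that

$$\mathbb E_te^{\alpha_j+\Delta\alpha_j}\le(1-c/R)e^{\alpha_j}+C/R,\qquad \mathbb E_t\Delta(\alpha_j^3)\le(C-c\alpha_j^2)/R.\tag{10}$$

When $\alpha_j$ exceeds a large constant, there is no clipping, and (10) follows from Taylor's formula and $\mathbb E_t(\Delta\alpha_j)^2\le C/(\alpha_jR)$. Otherwise it follows from $\mathbb E_t|\Delta\alpha_j|\le C/R$.

Call $u^\ast$ a *saddle* if it has a mixing position and no good token. Every rest point is a strict local optimum, has a good token, or is a saddle.

**Lemma 5 (Escape).** *Let $u^\ast$ be a saddle and fix $\theta>0$. Start in $U_\kappa$ with $c\sqrt T\le S_i\le CT^{2/3}$ for all $i$, and with $S_i\ge\theta T^{2/3}$ at every position that has an idle token. Then the run leaves $U_\kappa$ within $T^{2/3}\log^2T$ steps with probability $1-o(1)$, uniformly in the starting point.*

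*Proof.* Constants here may depend on $\theta$. Let $\gamma_i$ be the initial value of $1/S_i$.

**Step 1: norms and idle weights.** By Lemma 3, the expected relative growth of $S_i$ over the horizon is $O(T^{-1/12}\log^2T)$. Stop the run when it leaves $U_\kappa$, or when some $S_i$ has grown by the factor $1+T^{-1/20}$. The latter has probability $o(1)$.

Iterating (10) shows that, at all times after the first $CT^{2/3}$ steps, each idle weight satisfies $\mathbb E[e^{\alpha_j};\text{ not yet stopped}]\le C$. From then on, also stop if an idle weight exceeds $2\log T$. By a union bound, this has probability $o(1)$ within the horizon.

By Markov's inequality, it now suffices to show that the expected number of further steps before stopping is $O(T^{2/3}\log T)$.

**Step 2: the fastest mode is unstable.** Let $x$ collect the non-idle weights at the mixing positions. Let $F_0(x)$ be $F$ with all idle weights set to zero, and put $w=\nabla F_0(x)$. Let $H$ be the Hessian of $F_0$ at $(\gamma_i^{-1/2}u_i^\ast)_i$. Its blocks are $\sqrt{\gamma_i\gamma_k}A_{ik}$, where $A$ is the Hessian at $u^\ast$.

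At a rest point, changing one position within its support does not change the loss, so $A_{ii}=0$. By Assumption 2(b), there are at least two mixing positions, and $A_{ik}\ne0$ for $i\ne k$. Let $\gamma\ge\gamma'$ be the two largest $\gamma_i$ among the mixing positions. Since $H$ has trace zero, its least eigenvalue $-\mu$ satisfies

$$\mu\asymp\|H\|\asymp\sqrt{\gamma\gamma'},\qquad cT^{-2/3}\le\gamma'\le\gamma\le CT^{-1/2}.$$

Let $v$ be a corresponding unit eigenvector. Scale invariance puts each radial direction in the kernel of $H$, so $v_i\perp u_i^\ast$. Also $\mu=|v^\top Hv|\le C\sqrt{\gamma'}\max_i\sqrt{\gamma_i}|v_i|$. Hence

$$\max_i\gamma_i|v_i|^2\ge c\gamma.\tag{11}$$

Define

$$\sigma=\sqrt{\mu\gamma},\quad\rho=\frac{|w|}\sigma,\quad q=\frac{\langle v,w\rangle}\sigma,\quad V=\frac{F(u^\ast)-F_0(x)}\gamma,\quad b=\frac1{\sqrt\mu}\sum_{\text{idle}}u_{ij}.$$

Note that $b=O(\log T)$. Let $y$ be the distance from $(x_i/|x_i|)_i$ to the corresponding part of $u^\ast$. Nondegeneracy gives

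$$y\le CT^{1/3}|w|,\qquad |V|\le Cy^2/\gamma\le CT^{2/3}\mu\rho^2.\tag{12}$$

**Step 3: one-step estimates.** The coordinates of $x$ are not clipped, and $|\Delta x|\le C\sqrt\gamma$. By (6) and the mixed derivative bound in (5),

$$\mathbb E_t\Delta x=-\eta w+O(\sigma b).$$

The third derivatives of $F_0$ are $O(\gamma^{3/2})$, and (12) gives $\gamma y\le CT^{-1/12}\mu\rho$. Therefore, everywhere along a step,

$$\|\nabla^2F_0-H\|\le o(\mu)+C\gamma y+C\gamma^2=o(\mu)(1+\rho).\tag{13}$$

Also $\Delta w=\nabla^2F_0(x)\Delta x+O(\gamma^{5/2})$, and $\gamma^{5/2}/(\mu\sigma)\le CT^{-1/8}$. Taylor's formula now gives a constant $C_1$ such that

$$\begin{aligned}\mathbb E_t\Delta V&\ge\mu\big[\eta\rho^2/2-C_1(1+b^2)\big],\\ |\mathbb E_t\Delta q-\eta\mu q|&\le C_1\mu(1+b^2)+o(\mu)\rho^2,\\ |\Delta V|+|\Delta q|&\le C\sqrt\mu\,(1+\rho).\end{aligned}\tag{14}$$

There is also $c_1>0$ such that, for each fixed $\rho_0$ and all large $T$,

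$$\mathbb E_t(\Delta q)^2\ge c_1\mu\qquad\text{when }\rho\le\rho_0.\tag{15}$$

To see this, note that in this range $y=o(1)$ and, by (13), $\Delta q=-\mu\langle v,\Delta x\rangle/\sigma+o(\sqrt\mu)$. Take $i$ from (11). Since $v_i\perp u_i^\ast$, some $j,k\in J_i$ satisfy $|v_{ij}/\alpha_{ij}-v_{ik}/\alpha_{ik}|\ge c\sqrt\gamma$.

With probability at least $c$, the sample consists of $I-1$ copies of a prompt in the support that uses $j$, and one copy with $j$ replaced by $k$. Only these two weights then move, and the mean squared difference of the two losses is at least $c$. This proves (15).

To control the bias $b$, put $Z=C\sum_{\text{idle}}\sqrt{\gamma_i}\,\alpha_{ij}^3$ with $C$ large. Positions with idle tokens have $\gamma_i\le C\mu$. Thus (10) and (6) give

$$\mathbb E_t\Delta Z\le\mu\big[C_2-(1+b^2)\big],\qquad Z=O(T^{-1/3}\log^3T),\qquad\mathbb E_t(\Delta Z)^2=o(\mu).\tag{16}$$

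**Step 4: a potential with positive drift.** Put $C_3=2C_1C_2+1$. Choose a smooth, even, convex function $\varphi$ with bounded first three derivatives such that

$$\eta q\varphi'(q)-C_3(1+|\varphi'(q)|)+c_1\varphi''(q)/4\ge1\qquad\text{for all }q.\tag{17}$$

For example, take $\cosh(kq)$ with $k$ large on $|q|\le(2C_3+1)/\eta$, and continue it convexly so that it is eventually affine. The last term of (17) dominates on this interval, and the first term dominates outside it.

Let $\psi=2\sqrt{1+\varphi'^2}$, which lies between $1+|\varphi'|$ and $2(1+|\varphi'|)$. Define

$$Y=V+\varphi(q)-C_1\psi(q)Z.$$

By (14), (16) and the Cauchy–Schwarz inequality,

$$\mathbb E_t\Delta(\psi Z)=\psi\,\mathbb E_t\Delta Z+o(\mu)(1+\rho^2).$$

The last term of $Y$ therefore cancels the terms in $1+b^2$ from (14), leaving

$$\mathbb E_t\Delta Y\ge\mu\big[\eta\rho^2/4+\eta q\varphi'-C_3(1+|\varphi'|)\big]+\mathbb E_t[\Delta\varphi-\varphi'\Delta q].$$

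The final expectation is nonnegative by convexity, and $q\varphi'\ge0$. For $\rho$ above a large constant $\rho_0$, the term in $\rho^2$ dominates. For $\rho\le\rho_0$, (15) makes the final expectation at least $\mu(c_1\varphi''/4-o(1))$, and (17) applies. Together with (12), (14) and (16), this yields

$$\mathbb E_t\Delta Y\ge c\mu(1+\rho^2),\quad\mathbb E_t(\Delta Y)^2\le C\mu(1+\rho^2),\quad1+|Y|\le CT^{2/3}\mu(1+\rho^2).$$

For $A_0>0$, the function $\sqrt{A_0^2+Y^2}$ is 1-Lipschitz and at least $A_0$. Hence

$$\Delta\operatorname{arsinh}(Y/A_0)\ge\frac{\Delta Y-(\Delta Y)^2/(2A_0)}{\sqrt{A_0^2+Y^2}}.$$

For a large constant $A_0$, the right side has conditional mean at least $cT^{-2/3}$. Up to and including the stopping time, $|Y|\le T^C$, so $\operatorname{arsinh}(Y/A_0)=O(\log T)$. Optional stopping bounds the expected number of steps by $CT^{2/3}\log T$. ∎

### A.5 Convergence to a Single Prompt

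*Proof of Theorem 1.* Let $\nu$ be the first time $t\ge T$ at which one of the following occurs:

- $t=2T$;
- some $S_i$ lies outside $[c\sqrt T,CT^{2/3}]$;
- $u$ lies in the set $U_{\kappa/2}$ of a strict local optimum.

By Lemma 3, the second alternative has probability $o(1)$. We show that $\mathbb E[\nu-T]=o(T)$. In Steps 1–3, sums over time run over $T\le t<\nu$.

**Step 1: time away from rest points.** Let $\delta=T^{-1/6}$. Let the $\zeta_a$ be independent and uniform on $[\delta,2\delta]$, with distribution function $\chi$. Define $\Psi(u)=\mathbb E_\zeta F(u\vee\zeta)$, where $\vee$ is the entrywise maximum. By (5),

$$\partial_a\Psi=\chi(u_a)\,\mathbb E_\zeta\,\partial_aF\big(u_a,(u\vee\zeta)_{-a}\big)=\chi(u_a)\big(\partial_aF(u)+O(\delta)\big),$$

and $\nabla\Psi$ is $C/\delta$-Lipschitz. Since $|\partial_a\Psi|\le Cu_a/\delta$, the clipping terms in (8) contribute at most $C\varepsilon_i/\delta$ to $\Delta\Psi$. Writing $G_i^2=\sum_j\chi(u_{ij})(\partial_{ij}F)^2$, we obtain

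$$\mathbb E_t\Delta\Psi\le\sum_i\Big(-\frac{\eta G_i^2}{2S_i}+\frac{C\delta^2}{S_i}+\frac{C\,\mathbb E_t\varepsilon_i}\delta\Big).$$

Summing over time gives

$$\mathbb E\sum_{t,i}G_i^2/S_i\le C\big(1+\delta^2\sqrt T+\delta^{-1}\log T\big)\le CT^{1/6}\log T.\tag{18}$$

Let $\mathcal O$ be the complement of all the sets $U_{\kappa/2}$. By compactness, $\sum_a(u_a\partial_aF)^2\ge c$ on $\mathcal O$. Hence $\sum_iG_i^2\ge c$ there for large $T$. By (18), the expected time in $\mathcal O$ is at most $CT^{5/6}\log T$.

**Step 2: the number of visits.** A *visit* to a rest point begins when the run is in its $U_{\kappa/2}$ and ends when the run leaves its $U_\kappa$. Every step outside a visit is in $\mathcal O$.

Let $\Theta$ be a product of smooth cutoffs, one per coordinate, equal to $1$ on $U_{\kappa/2}$ and $0$ outside $U_\kappa$. Then $\partial_a\Theta$ vanishes unless $u\in\mathcal O$ and $u_a\ge\kappa/2$. By (6) and (8),

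$$|\mathbb E_t\Delta\Theta|\le C\sum_i\big(\mathbf 1_{\mathcal O}\,G_i/S_i+\mathbb E_t\varepsilon_i\big),\qquad(\Delta\Theta)^2\le C\sum_i\varepsilon_i.$$

By Cauchy–Schwarz and Step 1, the predictable part of $\Theta(u_t)$ has expected total variation at most

$$C\big(T^{-1/2}\cdot T^{5/6}\log T\cdot T^{1/6}\log T\big)^{1/2}+C\log T\le CT^{1/4}\log T.$$

Its martingale part has expected quadratic variation $O(\log T)$. During a completed visit, one of these two parts changes by at least $1/2$. Martingale increments over different visits are orthogonal. Therefore the expected number of visits is at most $CT^{1/4}\log T$.

**Step 3: the length of the visits.** Suppose the rest point has a good token. By (9), its weight has drift at least $cT^{-1/3}$, and the weight stays below $CT^{1/3}$. The visit therefore has expected length $O(T^{2/3})$.

Now consider a saddle and fix $\theta>0$. For an idle token $j$, first count the steps of these visits at which its position has $S<\theta T^{2/3}$. At each such step, (9) gives

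$$c\,\theta^{-1/2}T^{-1/3}\le\mathbb E_t[K_j-\Delta\alpha_j].$$

By (7), $K_j$ sums to at most $C\theta T^{2/3}$ over all these steps. They form an initial segment of each visit, so $-\Delta\alpha_j$ sums to at most $\theta^{1/2}T^{1/3}$ per visit. Their expected number is thus at most $C\theta^{3/2}T+o(T)$, with $C$ independent of $\theta$.

After these initial segments, repeated use of Lemma 5 bounds the expected remaining length of a visit by $2T^{2/3}\log^2T$. Altogether,

$$\mathbb E[\nu-T]\le C\theta^{3/2}T+CT^{11/12}\log^3T+o(T).$$

Since $\theta$ is arbitrary, $\mathbb E[\nu-T]=o(T)$. With probability $1-o(1)$, the run is therefore in $U_{\kappa/2}$ of a strict local optimum at some time in $[T,2T]$.

**Step 4: trapping.** Since $\kappa<1/N$, leaving the corresponding $U_\kappa$ requires an idle token with $\alpha_j\ge\kappa R$. Consider the process $e^{\alpha_j-\kappa R}$. It starts below $e^{-\kappa R/2}$. By (10) and the monotonicity of $R$, its conditional mean increases by at most $Ce^{-\kappa R}$ per step.

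Stop it on leaving $U_\kappa$, or when some $S_{i,t}<c\sqrt t$. By Lemma 3, the latter happens for some $t\ge T$ with probability $o(1)$. The probability of ever leaving is therefore at most

$$o(1)+C\sum_{t\ge T}e^{-ct^{1/4}}=o(1).$$

Letting $T\to\infty$, we find that almost surely the run eventually stays in $U_\kappa$ of one strict local optimum.

**Step 5: the rate.** On this event, Theorem 2(b) applies at every position. Hence $S_{i,t}\asymp t^{2/3}$ and $\sum_{t<T}e_t\asymp T^{2/3}$.

For each fixed $t_0$, (10) shows that every idle weight satisfies

$$\mathbb E\big[e^{\alpha_{j,t}};\ u\in U_\kappa\text{ throughout }[t_0,t)\big]=O(t).$$

By the Borel–Cantelli lemma, eventually $\beta\le\alpha_{j,t}\le3\log t$. The bounds on $e_t$ now follow from $P_j\asymp\alpha_j/R$. ∎

### A.6 Convergence of the Alternating Method

*Proof of Theorem 3.* We have $-1/m_{dy}\le\hat G_{dy}\le0$, so an entry above $1/\lambda$ cannot increase. Thus $M$ stays in a fixed box, which we take large enough to contain a minimizer of $f(\alpha,\cdot)$. On this box the loss is smooth in $M$ with bounded derivatives.

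Use the nonnegative coordinates $z=(u,M-\xi)$. The bounds (5) hold for $f$ in these coordinates.

**Step 1: a modified gradient.** For a matrix coordinate, put $D_a=(-\partial_af)_+$. For a prompt coordinate $a=(i,j)$, put

$$D_a=c\Big[\sum_kP_k\big((\ell_k-\ell_j)_+-C(\ell_j-\ell_k)_+\big)\Big]_+.$$

By (4), $c$ and $C$ can be chosen so that $0\le D_a\le(-\partial_af)_+$. Every $D_a$ is Lipschitz, and a best token $j$ has $D_{ij}=c(F-\ell_{ij})$.

With $\delta=T^{-1/4}$ and $\chi_a=\min(1,z_a/\delta)$, define

$$\omega_a=\chi_a\partial_af-(1-\chi_a)D_a.$$

By (5), $\omega$ is $C/\delta$-Lipschitz, and $\omega_a\le Cz_a/\delta$. Also $\omega_a\partial_af\ge\max\{D_a^2,(\chi_a\partial_af)^2\}$.

By convexity in $M$, the matrix part of the gap is at most $\sum_a\big(z_a(\partial_af)_++CD_a\big)$, summed over the matrix coordinates. Since $z_a\le C\chi_a$,

$$\mathrm{Gap}^2\le C\sum_a\omega_a\partial_af.\tag{19}$$

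**Step 2: integration along the run.** Join $z_0,\dots,z_T$ by line segments. By Lemma 2 and (3), $\sum_t|\Delta z|^2\le C\log T$, so this path has length at most $C\sqrt{T\log T}$.

The function $r_a=\partial_af-\omega_a$ is bounded, vanishes for $z_a\ge\delta$, and is $C$-Lipschitz in the other coordinates. Put $\Gamma_a(z)=\int_{z_a}^\infty r_a(x,z_{-a})\,dx$. Then $|\Gamma_a|\le C\delta$, and $|d\Gamma_a+r_a\,dz_a|\le C\delta|dz|$ along the path. Since $f$ is bounded,

$$\sum_t\langle\omega(z_t),\Delta z\rangle\ge\int\langle\omega,dz\rangle-\frac{C\log T}\delta\ge-C-C\delta\sqrt{T\log T}-\frac{C\log T}\delta.\tag{20}$$

**Step 3: taking expectations.** By (8) and $\omega_a\le Cz_a/\delta$, prompt clipping and normalization contribute at most $C\sum_i\varepsilon_i/\delta$ to each term on the left of (20). Matrix clipping has size $O(\eta_t)$ and occurs only when $z_a=O(\eta_t)$, so it contributes at most $C\eta_t^2/\delta$.

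Reusing the mini-batch after (2) biases $\hat G$ by $O(\mathbb E_t|\Delta u|)$. This contributes at most $C(\eta_t^2+\mathbb E_t|\Delta u|^2)$.

These errors sum to $O(\delta^{-1}\log T)$. Hence (6) and (20) give

$$\mathbb E\sum_{t<T}\Big(\sum_{i,j}\frac\eta{S_i}\,\omega_{ij}\partial_{ij}f+\eta_t\sum_{a\text{ in }M}\omega_a\partial_af\Big)\le CT^{1/4}\log T.$$

All summands are nonnegative. By Lemma 3, the coefficients $\eta/S_i$ and $\eta_t$ are at least $cT^{-2/3}$, except on an event of probability at most $ne^{-T^{2/3}}$. The gap is bounded, so (19) yields

$$\mathbb E\sum_{t<T}\mathrm{Gap}_t^2\le CT^{11/12}\log T.$$

Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ give the almost sure statement. ∎
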